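# On the Excess Regret of Parallel Monte Carlo Tree Search: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Monte Carlo Tree Search (MCTS) gains speed by selecting rollouts while earlier simulations are still running. Liu et al. (2020b) measure the cost of doing so by the excess regret over sequential search. Their main theorem says that an algorithm violating either of two conditions has non-vanishing excess regret on some Markov Decision Process (MDP). We give a short proof that needs neither violation. With two or more workers, *every* algorithm in their framework has non-vanishing excess regret on some deterministic MDP with seven states. As the rewards vary, the sequential regret jumps across hyperplanes that an algorithm missing one simulation result cannot detect. Baire's theorem then gives a single MDP on which the two regrets disagree infinitely often.

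## 1 Introduction

Each rollout of sequential MCTS uses the outcomes of all earlier rollouts. A parallel algorithm has to do without some of them, and many algorithms compensate by modifying the statistics in the tree policy. Liu et al. (2020b) placed these algorithms in a common framework. Their main result (Theorem 1, stated formally as Theorem 3) gives two necessary conditions for the excess regret to vanish on all MDPs, one on the modified action values and one on the modified visit counts.

Their argument, the only one we know of, reduces the tree to a bandit with non-stationary arms. It treats the first condition by decomposing the pseudo action value and bounding the pulls of suboptimal arms. It then treats the second with Chernoff–Hoeffding estimates.

In this paper we ask a more basic question: *does any algorithm in the framework have vanishing excess regret on all MDPs?* The answer is no, and this proves both conditions at once. The proof consists of two lemmas and an application of Baire's theorem. It uses no concentration inequality, no regret bound, and no formula for the modified statistics.

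Throughout, "parallel" means at least two workers. With one worker the original statement is false (Section 4.3).

## 2 Preliminary: UCT and the Parallel Framework

We consider finite MDPs with deterministic transitions, rewards $R$ and discount $\gamma\in(0,1]$. The sequential algorithm $\mathbb A_{\rm seq}$ is UCT (Kocsis & Szepesvári, 2006). Fix $c>0$ and write $L(t)=c\sqrt{2\ln t}$. A rollout descends from the root $s_0$ by maximizing

$$Q(s,a)+\frac{L\big(\sum_{a'}N(s,a')\big)}{\sqrt{N(s,a)}} \tag{1}$$

until it can expand a new node or reaches a terminal state. A default policy simulates the last node $s_T$ and returns $V(s_T)$. Along the path one sets $V(s_t)=R(s_t,a_t)+\gamma V(s_{t+1})$.

The count $N(s,a)$ is the number of completed rollouts through $(s,a)$. Following Eq. (3) of Liu et al. (2020b), $Q(s,a)$ is the mean of their values $V(s')$, where $s'$ is the next state. In particular, $Q(s,a)$ does not include $R(s,a)$. Section 5 treats the variant that includes it.

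A parallel algorithm $\mathbb A$ has $M\ge2$ workers and $M$ trees, which it merges at regular intervals. Each tree also records the numbers $O(s,a)$ of unfinished simulations. A master process picks a tree and descends it by (1), with $Q$ and $N$ replaced by

$$\overline Q=\alpha Q+\beta\widetilde Q,\qquad \overline N=N+\widetilde N .$$

These quantities are computed from that tree's tables $Q,N,O$. The master then hands the simulation to a worker. It collects a result only when all workers have been assigned a task.

## 3 Overview of the Argument

Take a binary tree of height two whose leaf rewards are $\mu_1\pm d_1$ and $\mu_2\pm d_2$. The mean return of branch $k$ is $\mu_k+r_kd_k$, where $r_k$ is an average of signs $\pm1$.

Suppose UCT has visited the branches $i$ and $j$ times, with $i,j$ odd. Then $r_1=\pm1/i$ and $r_2=\pm1/j$. Its next choice depends on which side of a hyperplane the reward vector lies, and these two fractions determine the direction of the hyperplane.

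Producing both fractions takes at least $i+j$ simulation results, and a parallel algorithm has at most $i+j-1$. It therefore sees the reward vector only through other projections. At a typical point of the hyperplane the sequential regret jumps, while the parallel regret does not. Such points occur in every open set of our reward vectors, at arbitrarily late times.

## 4 Excess Regret: Theorem and Consequences

### 4.1 What Has to Be Proved?

Let $J_n$ and $J_n^{\rm seq}$ be the expected sums of $V(s_0)$ over the first $n$ rollouts of $\mathbb A$ and $\mathbb A_{\rm seq}$. Both regrets are measured against the same oracle, so the *excess regret* is

$$E_n=\mathrm{Regret}_{\mathbb A}(n)-\mathrm{Regret}_{\mathbb A_{\rm seq}}(n)=J_n^{\rm seq}-J_n .$$

As in Liu et al. (2020b), it *vanishes* if $E_n\to0$. They take $\widetilde N=f(O)$ and consider two conditions.

- **Condition on $\overline Q$.** The expectation of $\overline Q(s,a)$ equals the expected mean return of $N(s,a)+O(s,a)$ sequential rollouts from the next state.
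- **Condition on $\overline N$.** One has $\overline N\ge N+O$. In the formal version, $f(x)\ge x$ for all integers $x\ge0$.

Their theorem asserts that if either condition is violated, then the excess regret does not vanish on some MDP.

### 4.2 Can Excess Regret Vanish on Every MDP?

**Theorem 1.** *For every algorithm $\mathbb A$ in the framework with $M\ge2$ workers, there is a deterministic MDP with seven states on which*

$$\limsup_{n\to\infty}|E_n|\ge\tfrac15 .$$

*In particular, such an MDP exists whenever $\mathbb A$ violates the condition on $\overline Q$ or the condition on $\overline N$.*

The last sentence is the theorem of Liu et al. (2020b). The algorithm may be randomized, may use any tree selection rule and synchronization interval, and may depend on the budget $n$, as root parallelization does. Its modified statistics may depend on the entire tables $Q,N,O$. Appendix A states the modelling conventions, and Appendix B gives the formal statement and the proof.

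### 4.3 Revisiting the Two Conditions

It may seem odd that the proof ignores the hypotheses. To see why it can, add $1$ to $\overline Q$ on every edge. No decision changes, so the regret is the same. However, at least one of the two versions of the algorithm violates the condition on $\overline Q$. The original theorem therefore already implies that no algorithm in its scope has vanishing excess regret on all MDPs. Whatever their practical merits, the two conditions do not separate algorithms by this criterion.

The same shift shows that $M\ge2$ is needed. With one worker, take $\alpha=\beta=\widetilde Q=1$ and $\widetilde N=0$. This algorithm violates the condition on $\overline Q$, but it behaves exactly like UCT and has zero excess regret.

Like the original theorem, Theorem 1 asserts a failure to converge to zero. It makes no claim about the sign or growth of $E_n$.

## 5 Beyond the Framework: The Conventional Backup

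Many implementations let $Q(s,a)$ average $R(s,a)+\gamma V(s')$ instead of $V(s')$. Call an algorithm *local* if its choice at a node uses the table $Q$ only on the edges leaving that node. It may still use all counts. Leaf, root and tree parallelization, both forms of virtual loss, and WU-UCT are local.

**Theorem 2.** *If both $\mathbb A$ and $\mathbb A_{\rm seq}$ use the conventional backup, Theorem 1 holds for every local algorithm $\mathbb A$.*

This extension is proved in Appendix B.2 and is not needed for Theorem 1. We make no claim about non-local algorithms with this backup.

## 6 Related Works

Leaf and root parallelization go back to Cazenave & Jouandeau (2007), and Chaslot et al. (2008) describe tree parallelization and virtual loss. WU-UCT (Liu et al., 2020a) uses $\overline N=N+O$. The framework, the excess regret criterion and the two conditions are due to Liu et al. (2020b), which is the closest earlier work. We use none of their intermediate results. Oren et al. (2026) analyze a parallel MCTS algorithm by a different criterion, policy improvement. For stochastic bandits, Joulani et al. (2013) show that bounded delay need cost at most an additive constant. This is compatible with Theorem 1.

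Deterministic trees were used as hard instances for UCT by Coquelin & Munos (2007). Our last step is the classical condensation of singularities (Banach & Steinhaus, 1927). Category arguments for the failure of learning procedures appear in Freedman (1965) and Belot (2020).

## 7 Conclusion

Both necessary conditions follow from one obstruction: an algorithm that lacks one simulation result cannot form the pair of averages that UCT compares. Since this applies to the whole framework, a weaker goal, such as bounded excess regret, may be better suited to comparing parallel algorithms.

# Supplementary Material

Appendix A makes the setting precise. Appendix B proves Theorems 1 and 2.

## A The Formal Setting

We read Algorithm 1 of Liu et al. (2020b) with the following conventions.

- Rollouts are numbered in the order in which they are launched. Terminal states may be revisited and have $V=0$. The depth cutoff allows two moves.
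- The modified statistics are evaluated at selection time from the current tables of the selected tree. Their Appendix B.2 gives this as an implementation of the framework, and their synchronization step passes on only $Q,N,O$. All functions involved are Borel.
- The default policy, the choice of tree and the order of completion may be random. Given the earlier choices, their laws do not depend on the numerical values of the rewards.
- Sequential UCT expands actions and breaks ties in a fixed order. Their Appendix B.3 also treats the tree policy as deterministic.

The *transcript* of a run is the list of its discrete events: the trees selected, the actions taken (including those of the default policy), and the tasks collected. It determines $N$ and $O$ in every tree. We use only two properties of $\mathbb A$.

**(F1) Delay.** Let $n\ge2$. When any of the first $n$ rollouts is selected, at most $n-2$ results have been collected. Each tree holds a subset of these results, determined by the transcript, and counts each of them once.

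**(F2) Information.** Given the transcript so far, the law of the next event is a Borel function of the current table $Q$ of the selected tree.

Property (F1) holds because exactly $\max(0,t-M)$ results are collected before rollout $t$ is selected, and synchronization does not duplicate results. Property (F2) follows from the second and third conventions.

We also use two standard facts.

- **Baire's theorem.** In an open subset of a Euclidean space, a countable intersection of dense open sets is dense. Such an intersection is called a dense $G_\delta$ set.
- **Generic continuity** (Kechris, 1995, Theorem 8.38). Every Borel function $\mathbb R^2\to\mathbb R$ has a continuous restriction to some dense $G_\delta$ set. Indeed, the preimage of each rational interval differs from an open set by a meagre set, and it suffices to avoid these countably many meagre sets.

## B Proofs: Non-Vanishing Excess Regret

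### B.1 The Main Theorem

**The MDPs.** Let

$$\theta=(\mu_1,d_1,\mu_2,d_2)\in\Theta=(6,7)\times(0,1)\times(1,2)\times(0,1).$$

In the MDP $\mathcal M_\theta$ we take $\gamma=1$. Action $k\in\{1,2\}$ at the root has reward $0$ and leads to $s_k$. At $s_k$ there are two actions, called $+$ and $-$ in UCT's fixed order. They have rewards $\mu_k\pm d_k$ and lead to terminal states. Every return through $s_1$ exceeds every return through $s_2$ by more than $2$.

**Theorem 3 (formal version of Theorem 1).** *If $\mathbb A$ satisfies (F1) and (F2), then $\limsup_n|E_n(\theta)|\ge\frac15$ for all $\theta$ in a dense $G_\delta$ subset of $\Theta$.*

For $r\in\mathbb R^2$, put

$$\pi_r(\theta)=(\mu_1+r_1d_1,\ \mu_2+r_2d_2),\qquad \ell_r(\theta)=(\mu_1+r_1d_1)-(\mu_2+r_2d_2).$$

We call a level set of $\ell_r$ an *$r$-hyperplane*. Different $r$ give non-parallel hyperplanes.

Let $\mathcal P_n$ be the finite set of pairs $r$ such that $r_1$ is an average of $u$ signs and $r_2$ is an average of $v$ signs, with $u+v\le n-2$. An empty average is $0$. The delay enters through the following observation.

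> $(*)$ If $r_1,r_2$ have denominators $i,j>1$ in lowest terms and are averages of $u$ and $v$ signs, then $u\ge i$ and $v\ge j$. In particular, $r\notin\mathcal P_{i+j+1}$.

**Lemma 1 (the parallel return does not jump).** *For each $n\ge2$ there is a dense $G_\delta$ set $X_n\subseteq\Theta$ such that the restriction of $J_n$ to $X_n$ is continuous, and such that $X_n\cap H$ is dense in $\Theta\cap H$ for every $r$-hyperplane $H$ with $r\notin\mathcal P_n$.*

*Proof.* There are finitely many transcripts of the first $n$ rollouts, and the total return of each is linear in $\theta$.

The entries $Q(s_k,\pm)$ are always $0$, since they average the values of terminal states. By (F1), given an initial part of a transcript, the table $Q$ of the selected tree is therefore determined by $\pi_\rho(\theta)$ for some $\rho\in\mathcal P_n$. By (F2), the probability of each transcript is a finite product of factors $\varphi(\pi_\rho(\theta))$, with $\varphi$ Borel and $\rho\in\mathcal P_n$.

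Choose a dense $G_\delta$ set $C\subseteq\mathbb R^2$ to which all these functions $\varphi$ restrict continuously. Then $J_n$ restricts continuously to

$$X_n=\Theta\cap\bigcap_{\rho\in\mathcal P_n}\pi_\rho^{-1}(C).$$

An affine surjection is continuous and open, so it pulls dense $G_\delta$ sets back to dense $G_\delta$ sets. Each $\pi_\rho$ maps $\mathbb R^4$ onto $\mathbb R^2$, and it remains to check that it also maps $H$ onto $\mathbb R^2$. Pick $k$ with $\rho_k\ne r_k$. Moving $(\mu_k,d_k)$ in the direction $(-\rho_k,1)$ leaves $\pi_\rho$ fixed and changes $\ell_r$ at a nonzero rate. Hence every fibre of $\pi_\rho$ meets $H$. ∎

**Lemma 2 (the sequential return jumps).** *Let $U\subseteq\Theta$ be nonempty and open. For arbitrarily large $n$, there are an $r$-hyperplane $H$ with $r\notin\mathcal P_n$ and an open ball $B\subseteq U$ centred on $H$ with the following property. At each point of $B\cap H$, the limits of $J_n^{\rm seq}$ from the two sides of $H$ exist and differ by at least $\frac12$.*

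*Proof.* The only randomness in UCT is the pair of signs that the default policy chooses at $s_1$ and $s_2$ in the first two rollouts. Fix a value $\sigma=(\sigma_1,\sigma_2)$ of probability at least $\frac14$, and consider that run.

Since $Q(s_k,\pm)=0$, UCT alternates at $s_k$. The returns through $s_k$ thus have signs $\sigma_k,+,-,+,-,\dots$, and the mean of the first $m$ of them is

$$q_k(m)=\mu_k+\frac{\sigma_k+\mathbf 1[m\text{ even}]}{m}\,d_k .$$

For odd $m$ and $1\le m'<m$, this gives $q_k(m')-q_k(m)\ge-(1/m'-1/m)$. Hence, with $K=2$,

$$q_k(m')-q_k(m)\ge-K\big(m'^{-1/2}-m^{-1/2}\big). \tag{2}$$

At root counts $(u,v)$, UCT chooses action 1 or action 2 according as

$$D(u,v)=q_1(u)-q_2(v)+L(u+v)\big(u^{-1/2}-v^{-1/2}\big)$$

is positive or negative.

*Step 1: a tie inside $U$.* Fix $\theta^\circ\in U$ and let $\Delta=\lim_m\,(q_1(m)-q_2(m))>0$ at this point. Let $j\to\infty$ through odd integers, and let $i$ be an odd integer nearest to $\exp(\Delta^2j/(2c^2))$. Then

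$$L(i+j)/\sqrt j\to\Delta,\qquad L(i+j)/\sqrt i\to0,$$

so $D(i,j)\to0$ at $\theta^\circ$. For large $j$, a small change of $\mu_1$ alone therefore gives a point $\theta'\in U$ on

$$H=\{\theta: D(i,j)=0\}.$$

This is an $r$-hyperplane with $r=(\sigma_1/i,\sigma_2/j)$. Put $n=i+j+1$. By $(*)$, $r\notin\mathcal P_n$.

*Step 2: UCT reaches the tie.* Take $j$ so large that $i>j$ and $L(j)\ge K+2$. Put $\delta=j^{-1/2}-i^{-1/2}\in(0,1)$. At $\theta'$ we have $D(i,j)=0$. Subtracting this and using (2), we get for $1\le u<i$

$$\begin{aligned}
D(u,j)&=q_1(u)-q_1(i)+L(u+j)\big(u^{-1/2}-i^{-1/2}\big)+\big(L(i+j)-L(u+j)\big)\delta\\
&\ge 2\big(u^{-1/2}-i^{-1/2}\big)>0 .
\end{aligned}$$

Similarly, for $1\le v<j$,

$$\begin{aligned}
-D(i,v)&=q_2(v)-q_2(j)+L(i+v)\big(v^{-1/2}-j^{-1/2}\big)-\big(L(i+j)-L(i+v)\big)\delta\\
&\ge 2\big(v^{-1/2}-j^{-1/2}\big)-\big(L(i+j)-L(i)\big)\ \ge\ j^{-3/2}-O(j/i).
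\end{aligned}$$

The last bound is positive for large $j$, because $i$ grows exponentially in $j$. Fix such a $j$. These finitely many strict inequalities persist on an open neighbourhood $U'\subseteq U$ of $\theta'$.

The root counts start at $(1,1)$ and increase one coordinate at a time. On $U'$, whichever count first reaches its target, $i$ or $j$, waits there for the other. So the counts reach $(i,j)$, and the first $n-1$ returns sum to $iq_1(i)+jq_2(j)$, which is linear in $\theta$. Rollout $n$ goes through $s_1$ on one side of $H$ and through $s_2$ on the other. The total return of this run is thus linear on each side, and it jumps by more than $2$ across $H$.

*Step 3: the other runs do not interfere.* For $\sigma'\ne\sigma$, the first $n$ rollouts are locally constant off the finitely many hyperplanes on which that run's $D(u,v)$ is zero, where $u+v\le i+j$. Each is a $\rho$-hyperplane, with $\rho$ the pair of average signs after $u$ and $v$ visits. By $(*)$, $\rho=r$ would force $(u,v)=(i,j)$, and then $\sigma'=\sigma$. So none of these hyperplanes is $H$.

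Choose a ball $B\subseteq U'$ centred on $H$ that avoids all of them. The other runs contribute a linear function on $B$, so $J_n^{\rm seq}$ jumps by at least $\frac14\cdot2=\frac12$. ∎

*Proof of Theorem 3.* Let $W_n$ be the union of all open sets $W\subseteq\Theta$ such that $|E_n|\ge\frac15$ on $W\cap X_n$. We claim that every nonempty open $U\subseteq\Theta$ meets $W_n$ for arbitrarily large $n$.

Take $n,H,B$ from Lemma 2. By Lemma 1 there is a point $\theta^*\in B\cap H\cap X_n$. One of the two one-sided limits of $J_n^{\rm seq}$ at $\theta^*$ differs from $J_n(\theta^*)$ by at least $\frac14$. Since $J_n$ restricts continuously to $X_n$, a small open half-ball at $\theta^*$ on that side lies in $W_n\cap U$. This proves the claim.

The open sets $\bigcup_{n\ge m}W_n$ are therefore dense. By Baire's theorem,

$$\bigcap_{n\ge2}X_n\ \cap\ \bigcap_{m\ge2}\ \bigcup_{n\ge m}W_n$$

is a dense $G_\delta$ subset of $\Theta$. At each of its points, $|E_n|\ge\frac15$ for infinitely many $n$. ∎

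### B.2 The Conventional Backup

*Proof of Theorem 2.* We use the same MDPs. The root entries of $Q$ are still the mean returns of the two branches, but now $Q(s_k,\pm)=\mu_k\pm d_k$ once that edge has a completed visit. It suffices to re-establish the two lemmas.

*Lemma 1.* By locality, a choice at the root depends on $\theta$ only through some $\pi_\rho(\theta)$ with $\rho\in\mathcal P_n$. A choice at $s_k$ depends on $\theta$ only through $(\mu_k,d_k)$. Add these two coordinate projections to the maps that define $X_n$. Each maps every $r$-hyperplane onto $\mathbb R^2$, since the equation of the hyperplane can be solved for $\mu_{3-k}$. The rest of the proof is unchanged.

*Lemma 2.* Choose $\theta^\circ\in U$ so that neither $2d_1^\circ$ nor $2d_2^\circ$ is among the countably many numbers $L(u+v)(v^{-1/2}-u^{-1/2})$ with $u,v\ge1$. Then UCT never has a tie at $s_k$. Any finite initial part of its sign sequence there is independent of $\mu_k$ and constant for $d_k$ near $d_k^\circ$. The default policy affects only the first sign.

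At $d_k=d_k^\circ$, let $z_k(m)$ be the number of minus signs among the first $m$ returns through $s_k$. Then

$$q_k(m)=\mu_k+\big(1-2z_k(m)/m\big)d_k .$$

Both actions get expanded, so $0<z_k(m)<m$ for $m\ge3$. During the first $m$ visits, rule (1) selects $-$ only if $L(m)/\sqrt{N(s_k,-)}\ge2d_k^\circ$. Hence

$$z_k(m)\le2+\big(L(m)/(2d_k^\circ)\big)^2=O(\ln m).$$

In particular, the limit $\Delta$ exists and is positive. Since $z_k$ is nondecreasing, for all $m'<m$ we have

$$q_k(m')-q_k(m)\ge-2z_k(m')\Big(\frac1{m'}-\frac1m\Big)\ge-\frac{4z_k(m')}{\sqrt{m'}}\big(m'^{-1/2}-m^{-1/2}\big).$$

So (2) holds at $d_k=d_k^\circ$ with the finite constant $K=4\sup_{k,m}z_k(m)/\sqrt m$.

In Step 1, let $j\to\infty$ through odd primes and put $T=\lceil\exp(\Delta^2j/(2c^2))\rceil$. Let $i$ be a prime in $[T,2T]$, which exists by Bertrand's postulate. The limits in that step are unchanged. Now

$$r=\big(1-2z_1(i)/i,\ 1-2z_2(j)/j\big),$$

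whose denominators in lowest terms are $i$ and $j$, so $(*)$ applies.

Step 2 uses (2) only at $\theta'$, where $d_k=d_k^\circ$. Shrink $U'$ so that the first $n$ signs at each $s_k$ are constant on it, and the step goes through. Finally, flipping $\sigma_k$ changes $z_k$ by one and hence changes $r$, as Step 3 requires.

Both lemmas hold, and the proof of Theorem 3 applies as written. ∎
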